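# The Worst-Case Benefit of Warm-Starting in Input-Constrained MPC

Claude

*Autonomous unpublished manuscript*

*Abstract*— **In linear quadratic model predictive control (MPC), the residual left by warm-starting determines the *a priori* iteration bound of the fast gradient method. For a stable plant with Lyapunov terminal cost, an exact previous solution and no model mismatch, this residual is the cost saved by the last control move, and it vanishes as the horizon $N$ grows. We determine how fast it vanishes in the worst case over problems with $n$ states, condition number at most $\kappa$ and polytopic input constraints. For $N=\lceil n^a\rceil$ with fixed $\kappa>1$ and non-integer $a>0$, its worst-case ratio to the unconstrained cold-start residual tends to $\big(\tfrac{\sqrt\kappa-1}{\sqrt\kappa+1}\big)^{2\lfloor a\rfloor}$ as $n\to\infty$. Each factor $n$ in the horizon is thus worth one iteration at the optimal linear rate, whereas without constraints the ratio is $O(\kappa n/N)$. The extremal polytopes have many facets, but boxes with unequal widths already keep the ratio away from zero for every $a$.**

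## I. Introduction

This paper studies how much online computation can be saved by warm-starting input-constrained linear quadratic MPC. The usual warm start drops the first element of the previous input sequence and appends a new one. Since only one of $N$ moves is new, one expects this guess to be very good when the horizon is long.

Richter, Jones and Morari [1] made the expectation precise. Their iteration bound for the warm-started fast gradient method depends on an initial residual, which in general is found by multi-level programming. Under ideal conditions, with a zero input appended, they identify it as the difference $J^*_{N-1}(x)-J^*_N(x)$ of two optimal costs. They conclude that it should be small for a large enough horizon, and leave open how large that is.

The warm-start bound is characterized asymptotically for a given plant in [2], and horizon-independent condition numbers are derived in [3]. Finite-horizon solutions are known to approach the infinite-horizon one [4], at geometric rates that depend on controllability or regularity constants of the problem [5], [6]. These results do not give a rate in terms of the state dimension and the condition number of the condensed Hessian alone. More recently, the worst-case sensitivity of the unconstrained regulator to its horizon was computed in [7] over plants of unrestricted dimension. The extremal plants reported there have more states than the horizon has steps.

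In this paper we treat horizons that are much longer than the state dimension. Let $q=(\sqrt\kappa-1)/(\sqrt\kappa+1)$, so that $q^2$ is the best possible convergence ratio of gradient methods on unconstrained quadratics with condition number $\kappa$ (cf. [8, §2.1.4]). We measure the warm-start residual against the cold-start residual of the unconstrained problem. Theorem 1 shows that a horizon $N\gg n^k$ brings this ratio down to essentially $q^{2k}$ for every input polytope. Theorem 2 shows that, for large $n$, nothing more is guaranteed until $N$ reaches $n^{k+1}$, up to logarithmic factors. It also bounds the actual iterates of the warm-started method from below. Theorem 3 shows that the effect persists for boxes, with a weaker constant.

Note that these are worst-case statements in which the number of inputs may grow with $n$. The polytopes in Theorem 2 have $O(N+n)$ facets, and the boxes in Theorem 3 have very different widths. We prove no lower bound for a cube.

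## II. Problem Formulation

We use the setting of [1]. The plant $x_{t+1}=Ax_t+Bu_t$ is stable and has $n$ states and $m$ inputs. The input set $\mathbb U$ is a polytope with the origin in its interior. Given $Q\succeq0$, $R\succ0$ and the solution $P$ of $A^TPA+Q=P$, the MPC problem is

$$J_N^*(x)=\min_{U\in\mathbb U^N}J_N(U;x),\qquad J_N(U;x)=\tfrac12x_N^TPx_N+\tfrac12\sum_{t=0}^{N-1}\big(x_t^TQx_t+u_t^TRu_t\big),$$

where $x_0=x$. We extend input sequences by zeros to signals in $\ell_2$, so that $\mathbb U^{N-1}\subset\mathbb U^N$. Then $J_N(U;x)=\frac12x^TPx+f(U)$ for every $N$, with

$$f(U)=\tfrac12\langle U,HU\rangle+\langle c,U\rangle,\qquad c(t)=B^TPA^{t+1}x. \tag{1}$$

The Hessian $H$ is block Toeplitz, with blocks $H_0=R+B^TPB$ and $H_d=H_{-d}^T=B^TPA^dB$ for $d\ge1$. We assume

$$\mu I\preceq H\preceq LI,\qquad L/\mu=\kappa>1, \tag{2}$$

which means that $L$ and $\mu$ are valid Lipschitz and convexity parameters for all horizons.

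We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the $\ell_2$ norm, and $\|U\|_H^2=\langle U,HU\rangle$. A *contraction* is a linear map of norm at most one. The letter $C$ denotes absolute constants, and $C_\kappa$ denotes constants that depend only on $\kappa$.

The unconstrained minimizer $z=-H^{-1}c$ of $f$ is the LQR input $z(t)=K_\infty(A+BK_\infty)^tx$. With the Riccati solution $P_\infty$, set

$$\Delta(x)=f(0)-f(z)=\tfrac12\|z\|_H^2=\tfrac12x^T(P-P_\infty)x.$$

This is the residual of the cold start $U=0$ in the unconstrained infinite-horizon problem. It bounds the residual of that cold start for every $N$ and $\mathbb U$.

Suppose that the previous problem was solved exactly, that $x$ is the predicted successor state, and that a zero input is appended. By [1, Prop. 4], the warm start $U_w$ then minimizes $f$ over $\mathbb U^{N-1}$, and its residual is

$$\delta_N(x)=J_{N-1}^*(x)-J_N^*(x)\in[0,\Delta(x)].$$

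**Definition 1 (Worst-Case Ratio):** $\rho(n,N,\kappa)$ is the supremum of $\delta_N(x)/\Delta(x)$ over all problems with at most $n$ states that satisfy (2), and over all $x$ with $\Delta(x)>0$. If $\mathbb U$ is restricted to boxes $\{u:|u_i|\le\bar u_i\}$, the supremum is denoted by $\rho_{\rm box}(n,N,\kappa)$.

## III. Upper Bounds on the Warm-Start Residual

### A. Unconstrained Inputs

For comparison, we first show that a horizon proportional to $n$ suffices in the absence of constraints.

**Proposition 1:** If $\mathbb U$ is replaced by $\mathbb R^m$, then $\delta_N(x)\le(1+\sqrt\kappa)^2\frac nN\Delta(x)$.

*Proof:* Here $\delta_j$ and $\Delta$ are positive semi-definite quadratic forms with $\sum_j\delta_j\le\Delta$. The traces of the $\delta_j$ relative to $\Delta$ sum to at most $n$, so $\delta_j\le\frac nN\Delta$ for some $j\le N$.

Let $U$ be optimal for horizon $N$, let $U'$ consist of its first $N-j$ inputs, and let $x'$ be the state they lead to. The principle of optimality gives $\delta_N(x)\le\delta_j(x')\le\frac nN\Delta(x')$. Continuing $U'$ optimally lowers its cost by $\Delta(x')$, hence $\Delta(x')\le f(U')-f(z)=\frac12\|U'-z\|_H^2$. Finally, $\|U'\|_H\le\sqrt\kappa\|U\|_H\le\sqrt\kappa\|z\|_H$. ■

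### B. Constrained Inputs

The state dimension enters only through the next lemma. Its first part is an elementary relative of the leverage bounds for exponential sums, see e.g. [9].

**Lemma 1:** (a) For $y\in\{c,z\}$ we have $|y(t)|^2\le\frac n{t+1}\|y\|^2$.

(b) In the Frobenius norm, $\sum_{d\ge1}d\,\|H_d\|_F^2\le n(L-\mu)^2/4$.

*Proof:* (a) As $x$ varies, $y$ ranges over a space of dimension at most $n$ that is invariant under the left shift. Let $\lambda_t$ be the maximum of $|y(t)|^2$ over its unit ball. The shift maps this ball into itself, so $\lambda_t$ is non-increasing. Expanding in an orthonormal basis gives $\sum_t\lambda_t\le n$.

(b) The submatrix of $H$ with block rows $[D,2D)$ and block columns $[0,D)$ has rank at most $n$. It is also a submatrix of $H-\frac{L+\mu}2I$, so its norm is at most $(L-\mu)/2$. It contains $d$ copies of $H_d$ for each $d\le D$. Let $D\to\infty$. ■

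We now sort the time-steps into $k+1$ layers by the order of magnitude of their distance to the end of the horizon. By Lemma 1, essentially only neighboring layers interact. A submodularity argument (cf. [10]) removes the constraints. Exponential weights in the manner of Combes and Thomas [11] then produce the factor $q$, which is familiar from inverses of band matrices [12].

**Theorem 1:** Let $k\ge1$ and $b\ge2$ be integers and let $N\ge b^k$. Every problem that satisfies (2) has

$$\delta_N(x)\le\Big(q^{2k}+42\,\kappa\sqrt{kn/b}\Big)\Delta(x).$$

*Proof:* Put $\theta=\sqrt{kn/b}$ and $\eta=\kappa\theta$. We may assume $\eta\le1/42$ and, by scaling $x$ and $\mathbb U$, that $\|z\|_H=1$. Then $\Delta=\frac12$, $\|z\|\le\mu^{-1/2}$ and $\|c\|\le L^{1/2}$.

*Step 1: Layers.* Let $\mathcal I_0$ be the set of all $t\ge0$, let $\mathcal I_{k+1}=\emptyset$, and let

$$\mathcal I_j=\{t:|t-(N-1)|<b^{k-j}\},\qquad j=1,\dots,k.$$

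Layer $j$ is $\mathcal I_j\setminus\mathcal I_{j+1}$. In particular, layer $k$ is the last move. The set $\mathcal I_1$ has at most $2b^{k-1}$ elements, all with $t+1\ge b^k/2$. Lemma 1(a) therefore gives

$$\|1_{\mathcal I_1}y\|\le2\theta\|y\|,\qquad y\in\{c,z\}. \tag{3}$$

Let $\tilde c$ be the restriction of $c$ to layer $0$. Let $\tilde H$ arise from $H$ by deleting all blocks between layers whose indices differ by at least two. Layer $j\ge2$ has at most $2b^{k-j}$ elements, each at distance at least $b^{k-j+1}/2$ from layers $0,\dots,j-2$. By Lemma 1(b), the corresponding blocks have total squared Frobenius norm at most $2n(L-\mu)^2/b$. Summing over $j$ and counting the transposed blocks,

$$\|H-\tilde H\|\le\tau:=2(L-\mu)\theta\le2\mu\eta. \tag{4}$$

Define $\tilde f$ as in (1) from $\tilde H$ and $\tilde c$. Then $|f(U)-\tilde f(U)|\le\eta\|U\|_H^2+2\eta\|U\|_H$. A minimizer $U$ over a closed convex set containing $0$ has a non-positive inner product with the gradient at $U$. For either function this yields $\|U\|_H\le\frac{1+2\eta}{1-2\eta}\le1.1$. Hence the minima of $f$ and $\tilde f$ over any such set differ by at most $4\eta$.

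*Step 2: Removing the constraints.* Split the minimizer of $\tilde f$ over $\mathbb U^N$ into its layers $V_0,\dots,V_k$, and put $\varphi(\chi)=\tilde f(\sum_j\chi_jV_j)$. Every $\chi\in[0,1]^{k+1}$ gives a point of $\mathbb U^N$, which lies in $\mathbb U^{N-1}$ if $\chi_k=0$.

Setting layers $j,\dots,k$ of the minimizer to zero cannot decrease $\tilde f$. Since $\tilde H\succ0$, this implies $\langle\tilde c,V_0\rangle\le0$ and $\langle V_{j-1},\tilde HV_j\rangle\le0$ for $j\ge1$. So all linear and mixed coefficients of the quadratic $\varphi$ are non-positive.

Let $\chi$ minimize $\varphi$ subject only to $\chi_k=0$. Taking absolute values does not increase $\varphi$, so we may assume $\chi\ge0$. The signs of the mixed coefficients also give

$$\varphi(\min(\chi,\mathbf 1))+\varphi(\max(\chi,\mathbf 1))\le\varphi(\chi)+\varphi(\mathbf 1),$$

with componentwise minimum and maximum. Consequently,

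$$\min_{\mathbb U^{N-1}}\tilde f-\min_{\mathbb U^N}\tilde f\le\varphi(\min(\chi,\mathbf 1))-\varphi(\mathbf 1)\le\varphi(\chi)-\min\varphi .$$

Let $\mathcal S=\operatorname{span}(V_0,\dots,V_k)$ and $\mathcal S'=\operatorname{span}(V_0,\dots,V_{k-1})$. Returning to $f$ in all four minima,

$$\delta_N\le\delta_{\mathcal S}+16\eta,\qquad\delta_{\mathcal S}:=\min_{\mathcal S'}f-\min_{\mathcal S}f. \tag{5}$$

*Step 3: Weighted estimate.* Let $u$ and $u'$ minimize $f$ over $\mathcal S$ and $\mathcal S'$. Then $\nu=H(z-u)$ is orthogonal to $\mathcal S$, and $\nu'=H(z-u')$ is orthogonal to $\mathcal S'$. Thus $2\delta_{\mathcal S}=\|u-u'\|_H^2=\langle u,\nu'\rangle$.

Let $W$ multiply layer $j$ by $q^{2(k-j)}$. It preserves $\mathcal S$ and $\mathcal S'$, and $Wu-u\in\mathcal S'$. With $v=u+u'-z$ and $W'=W-q^{2k}I$ we obtain

$$\begin{aligned}2\delta_{\mathcal S}&=\langle W(u+u'),\nu+\nu'\rangle=\langle W(z+v),H(z-v)\rangle\\&=q^{2k}+\langle W'z,H(z-v)\rangle-\langle v,W'c\rangle-\langle Wv,Hv\rangle.\end{aligned} \tag{6}$$

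By orthogonality, $\|v\|_H^2=\|u'\|_H^2+1-\|u\|_H^2\le1$. The weights of $W'$ lie in $[0,1]$ and vanish on layer $0$. By (3), the two middle terms in (6) add up to at most $6\eta$.

For the last term, write $\tilde H=\tilde H_{\rm d}+\tilde H_{\rm o}$, where $\tilde H_{\rm d}$ contains the blocks within layers. Changing the sign of every other layer turns $\tilde H$ into $\tilde H_{\rm d}-\tilde H_{\rm o}$, so both have spectrum in $[\mu-\tau,L+\tau]$. As $\frac12(q+q^{-1})=\frac{L+\mu}{L-\mu}$, the symmetric part of $W^{1/2}\tilde HW^{-1/2}$ is

$$\tilde H_{\rm d}+\frac{L+\mu}{L-\mu}\tilde H_{\rm o}=\frac{L(\tilde H_{\rm d}+\tilde H_{\rm o})-\mu(\tilde H_{\rm d}-\tilde H_{\rm o})}{L-\mu}\succeq-\frac{L+\mu}{L-\mu}\,\tau I.$$

Together with (4) this gives $\langle Wv,Hv\rangle\ge-\frac{2L}{L-\mu}\tau\|v\|^2\ge-4\eta$. Hence $2\delta_{\mathcal S}\le q^{2k}+10\eta$, and (5) gives $2\delta_N\le q^{2k}+42\eta$. ■

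## IV. Low-Order Plants for Prescribed Signals

Our examples compress a long, weak input pulse in several stages until it fits into the last move. Delay lines would do the compression, but they need too many states. This section provides the tools for replacing them.

### A. Approximation by Exponential Sums

**Definition 2:** An *exponential sum of order $M$* is a real signal $\sum_{i=1}^M\lambda_i^ta_i$, $t\ge0$, with complex numbers $|\lambda_i|<1$ and complex vectors $a_i$. A *$\tau$-step signal* is constant on each of a family of disjoint intervals of length $\tau$ and zero elsewhere.

**Lemma 2:** Let $0<\theta<1$, and let $y$ be a $\tau$-step signal of unit norm supported in $[0,T)$.

(a) $y$ is within distance $\theta$ of an exponential sum of order at most $C\theta^{-5}T/\tau$.

(b) Let $\sigma$ be a $\pm1$-valued $\tau'$-step signal with a period $T'$ that is a multiple of $\tau'$ and divides $\tau$. Then $\sigma y$ is within distance $2\theta$ of an exponential sum of order at most $C\theta^{-9}(T/\tau)(T'/\tau')$.

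*Proof:* A $\tau$-step signal $g$ satisfies

$$\|g(\cdot+s)-g\|^2\le C\,\frac{|s|}\tau\,\|g\|^2, \tag{7}$$

since only the first and last $|s|$ points of each interval contribute.

Consider any $g$ that satisfies (7) on a cycle of length $D\ge\tau$. For $M\le D$, average its shifts with the Fejér weights

$$\frac{\sin^2(\pi Ms/D)}{MD\sin^2(\pi s/D)}\le\frac D{4Ms^2},\qquad -D/2<s\le D/2,$$

which sum to one. The average $\tilde g$ has fewer than $2M$ frequencies. Splitting at $|s|=S$ gives $\|g-\tilde g\|^2\le\big(\frac{CS}\tau+\frac{4D}{MS}\big)\|g\|^2$ for every $S>0$. With $S$ a small multiple of $\theta^2\tau$, we get $\|g-\tilde g\|\le\theta\|g\|/6$ for some $M\le C\theta^{-4}D/\tau$. If this $M$ exceeds $D$, take $\tilde g=g$.

For (a), apply this to $g(t)=e^{t/T}y(t)$ with $D=T\lceil\ln(12/\theta)\rceil$. This signal has $1\le\|g\|\le e$, and it satisfies (7) because $\tau\le T$. Extend $\tilde g$ periodically and put $\tilde y(t)=e^{-t/T}\tilde g(t)$. On $[0,D)$ the error is at most $\|g-\tilde g\|\le\theta/2$. On $[D,\infty)$ it is at most $2e^{-D/T}\|g\|\le\theta/2$.

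For (b), apply it also to $g=\sigma$ with $D=T'$. We have $|\tilde\sigma|\le1$, and each step of $y$ covers whole periods of $\sigma$. Hence $\|\sigma y-\tilde\sigma\tilde y\|\le\|(\sigma-\tilde\sigma)y\|+\|y-\tilde y\|\le2\theta$. ■

### B. Reduction of Filters

A *filter* is a causal, time-invariant linear map of signals on $\mathbb Z$. The next proof is the isometry argument of Nevanlinna–Pick interpolation (cf. [13]).

**Lemma 3:** Let $F^0$ be a contractive filter with $F^0\psi=\phi$, where $\psi$ and $\phi$ have unit norm and vanish for $t\ge N$. Suppose that $t\mapsto\psi(N-1-t)$ is within distance $\theta^2/4$ of an exponential sum of order $M$. Then there is a stable contractive filter $F$ with at most $M$ states such that

$$\|F\psi-\phi\|\le\theta,\qquad\|F^*\phi-\psi\|\le\theta.$$

*Proof:* Reverse the exponential sum to obtain an approximation $\tilde\psi$ of $\psi$ on $t<N$. Let $Z$ be the unit delay of signals on $t<N$. The space $\mathcal V=\operatorname{span}\{Z^s\tilde\psi:s\ge0\}$ has dimension at most $M$.

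The form $\sum_{t<N}\big(|v(t)|^2-|F^0v(t)|^2\big)$ is non-negative. On $\mathcal V$ it therefore equals $|Xv|^2$ for some linear $X:\mathcal V\to\mathbb R^M$. Comparing $v$ with $Zv$ shows that

$$\big(XZv,\;v(N-1)\big)\mapsto\big(Xv,\;F^0v(N-1)\big),\qquad v\in\mathcal V,$$

is a well-defined isometry. Extend it by zero on the orthogonal complement of its domain. The resulting contraction is the system matrix of a contractive filter $F$. Eigenvectors of its state matrix for eigenvalues of modulus one are unobservable, so a minimal realization is stable.

The states $XZ^{N-t}\tilde\psi$ form a trajectory with input $\tilde\psi$ and output $F^0\tilde\psi$, and they tend to zero as $t\to-\infty$. Hence $F\tilde\psi=F^0\tilde\psi$ on $t<N$, which gives $\langle F\psi,\phi\rangle\ge1-\theta^2/2$. Both claims follow by expanding the squares. ■

### C. Realization as an MPC Problem

**Lemma 4:** Let $H$ be a symmetric block Toeplitz operator with $m\times m$ blocks that satisfies (2). Suppose that $H_1,H_2,\dots$ is the impulse response of a stable system with $n_0$ states. Let $c$ be an exponential sum of order $M$, and let $\mathbb U$ and $N$ be given. Then $H$ and $c$ are the data (1) of an MPC problem with at most $n_0+M+m+1$ states, at a state $x$ that is the successor of another state under the optimal input.

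*Proof:* We use the spectral factorization theorem [14, Ch. 8]. It states that a uniformly positive definite Toeplitz operator of this kind equals $G^*G$, where $G$ is a square stable filter with at most $n_0$ states whose symbol $\hat G(\lambda)=\sum_{d\ge0}G_d\lambda^d$ is invertible for $|\lambda|\le1$. Apply it to $H-\frac\mu2I$.

For $c(t)=\sum_i\lambda_i^ta_i$, the real signal $y(t)=\sum_i\lambda_i^t\hat G(\lambda_i)^{-T}a_i$ solves $G^*y=c$. Its left shifts span a space of dimension at most $M$, so it is the output of a stable autonomous system of that order. Let the plant consist of this system, the states of $G$, and $m$ states $\zeta_{t+1}=(GU)(t)+y(t)$. Take $R=\frac\mu2I$, and let $Q$ penalize $|\zeta|^2$. Up to a constant, the cost is $\frac12\|GU+y\|^2+\frac\mu4\|U\|^2=f(U)$.

With one more autonomous state, $y$ can be preceded by an arbitrary value at time $-1$. Since $G_0$ is invertible, this value can be chosen so that the gradient with respect to the input at time $-1$ vanishes at $(0,U_w)$. That sequence is then optimal at time $-1$, and its first input leads to $x$. ■

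**Remark 1:** Removing unobservable states makes $P$ positive definite. Adding two decoupled inputs with curvatures $\mu$ and $L$ makes these the exact extreme eigenvalues for every horizon, as in [1, Prop. 1].

## V. Lower Bounds on the Warm-Start Residual

Throughout this section we scale the cost so that $L\mu=1$, and we put $\alpha=(L+\mu)/2$ and $\beta=(L-\mu)/2$. Then

$$\alpha-\beta q=1,\qquad\alpha-\beta/q=-1. \tag{8}$$

### A. Polytopic Constraints

**Definition 3:** A *warm-started gradient method with gain $\Gamma\ge1$* starts from $U_0=U_w$ and computes

$$U_{l+1}=\Pi\Big(\sum_{s\le l}\big(a_{ls}U_s-\tfrac{b_{ls}}L\nabla J_N(U_s;x)\big)\Big),\qquad\sum_{s\le l}\big(|a_{ls}|+|b_{ls}|\big)\le\Gamma,$$

where $\Pi$ is the projection onto $\mathbb U^N$. The scalar coefficients may be chosen online.

Since the gradient is affine, the warm-started Algorithm 1 of [1] has gain $6$.

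In the next construction the constraints copy a pulse from one set of inputs to another, while sorting its $p$ consecutive pieces into separate inputs. A filter then stacks the pieces into a pulse that is $p$ times shorter. The pulse amplitudes obey a tridiagonal problem like Nesterov's worst-case function [8, §2.1.4].

**Theorem 2:** Let $\kappa>1$ and $0<\eta<1$. Let $k,i\ge0$ and $p\ge2$ be integers, and let $p^k<N\le p^{k+1}$. There are a problem satisfying (2), with a symmetric polytope $\mathbb U$ and

$$n\le C\big((k+i+1)\kappa/\eta\big)^C\,p\ln N,$$

and a state $x$ with $\Delta(x)>0$, such that every warm-started gradient method with gain $\Gamma$ has

$$J_N(U_i;x)-J_N^*(x)\ge\big(q^{2(k+i)}-\Gamma^i\eta\big)\Delta(x).$$

For $i=0$ this reads $\delta_N(x)\ge(q^{2k}-\eta)\Delta(x)$.

*Proof:* Put $K=k+i$. The tolerance $\theta\in(0,\frac12)$ is fixed in Step 5.

*Step 1: Pulses.* Let $d=\lceil2\theta^{-2}\ln2N\rceil$, and define the unit vectors

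$$\xi(t)=d^{-1/2}(\cos\omega_lt,\ \sin\omega_lt)_{l=1}^d .$$

Then $\xi(t+1)=\Omega\xi(t)$ for an orthogonal matrix $\Omega$. Draw the $\omega_l$ independently and uniformly from $[0,2\pi)$. By Hoeffding's inequality and a union bound over $t-s$, some choice satisfies

$$|\xi(t)^T\xi(s)|\le\theta\qquad\text{for }0<|t-s|<N. \tag{9}$$

For $j<k$, let $T_j=p^{k-j}$ and $\mathcal I_j=\{N-1-T_j,\dots,N-2\}$. For $k\le j\le K$, let $T_j=1$ and $\mathcal I_j=\{N-1\}$. Define the unit-norm pulses $\phi_j=T_j^{-1/2}1_{\mathcal I_j}\xi$.

For $j<k$, cut $\mathcal I_j$ into intervals $\mathcal I_j^1,\dots,\mathcal I_j^p$ of length $T_{j+1}$, and put

$$\psi_j=T_j^{-1/2}\big(1_{\mathcal I_j^1}\xi,\dots,1_{\mathcal I_j^p}\xi\big).$$

Let $s_l\ge0$ be the delay that moves $\mathcal I_j^l$ onto $\mathcal I_{j+1}$. The filter $(v^1,\dots,v^p)\mapsto p^{-1/2}\sum_l\Omega^{s_l}v^l(\cdot-s_l)$ is a contraction and maps $\psi_j$ to $\phi_{j+1}$.

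After time reversal, $\psi_j$ is a Kronecker product. One factor is a $T_{j+1}$-step signal supported in $[0,2T_j)$, and the other is the reversed $\xi$, which has $2d$ frequencies. Lemmas 2(a) and 3 give a stable contractive filter $F_j$ with at most $C\theta^{-10}pd$ states and

$$\|F_j\psi_j-\phi_{j+1}\|\le\theta,\qquad\|F_j^*\phi_{j+1}-\psi_j\|\le\theta. \tag{10}$$

For $k\le j<K$, take $\psi_j=\phi_j$ and $F_j=I$. As $N/T_0\le p$, Lemma 2(a) also gives an exponential sum $\tilde\phi$ of order at most $C\theta^{-5}pd$ with $\|\tilde\phi-\phi_0\|\le\theta$.

*Step 2: The problem.* The inputs form groups $0,\dots,K$. Group $j<K$ is a pair $(w_j,v_j)$ with the dimensions of $(\phi_j,\psi_j)$, and group $K$ is $w_K$ alone. Let

$$f(U)=\tfrac12\|w_0\|^2-\langle\tilde\phi,w_0\rangle+\sum_{j<K}\Big(\tfrac\alpha2\|v_j\|^2+\tfrac\alpha2\|w_{j+1}\|^2-\beta\langle F_jv_j,w_{j+1}\rangle\Big).$$

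The summands involve disjoint inputs and the $F_j$ are contractions, so (2) holds. Moreover, $\Delta=\frac12\|\tilde\phi\|^2$.

Let $\mathbb U$ be the set of input vectors with entries in $[-1,1]$ that satisfy

$$\big|\phi_j(t)^Tw_j-\psi_j(t)^Tv_j\big|\le\theta/T_j\qquad\text{for all }j<K,\ t\in\mathcal I_j. \tag{11}$$

Here $t$ only indexes the inequalities; all of them are imposed at every time-step. Lemma 4 realizes these data with $n\le C(K+1)\theta^{-12}p\ln N$.

Two properties of $\mathbb U$ are needed. First, using inequality $t$ at time $t$ shows that every feasible $U$ has

$$|\langle\phi_j,w_j\rangle-\langle\psi_j,v_j\rangle|\le\theta. \tag{12}$$

Second, for $y\in[0,1]^{K+1}$ the sequence $V(y)$ with $w_j=y_j\phi_j$ and $v_j=y_j\psi_j$ is feasible. Indeed, for $s,t\in\mathcal I_j$ the number $\phi_j(t)^T\phi_j(s)-\psi_j(t)^T\psi_j(s)$ is zero unless $s$ and $t$ lie in different pieces of $\mathcal I_j$. In that case it is $\xi(t)^T\xi(s)/T_j$, and (9) applies.

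*Step 3: Comparison points.* For $0\le h\le K$, let

$$y_j^\pm=\tfrac12\big(q^j\pm q^{2h-j}\big)\quad(j\le h),\qquad y_j^\pm=0\quad(j>h).$$

Put $V^h=V(y^-)$, and for $h=K$ also put $V^+=V(y^+)$. Note that $y_h^-=0$ and $y_0^\pm-1=-y_0^\mp$. By (8), for $j<h$,

$$\alpha y_j^\pm-\beta y_{j+1}^\pm=y_j^\mp,\qquad\alpha y_{j+1}^\pm-\beta y_j^\pm=-y_{j+1}^\mp.$$

With (10), it follows that $\nabla f(V^h)$ is within distance $(K+1)\kappa\theta$ of the signal $\nu^h$ defined by

$$\langle\nu^h,U\rangle=-\sum_{j<h}y_j^+\big(\langle\phi_j,w_j\rangle-\langle\psi_j,v_j\rangle\big)-y_h^+\langle\phi_h,w_h\rangle.$$

Clearly $\langle\nu^h,V^h\rangle=0$. The same two statements hold for $V^+$, with $y^-$ in place of $y^+$ in this formula.

Let $\theta_1=(K+1)^2\kappa^3\theta$. From $f(V)=\frac12\langle c+\nabla f(V),V\rangle$ and $\|V(y)\|^2\le2K+1$ we get

$$f(V^K)\ge-\tfrac14(1-q^{2K})-\theta_1,\qquad f(V^+)\le-\tfrac14(1+q^{2K})+\theta_1. \tag{13}$$

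Now expand $f$ at $V^h$ using strong convexity. Bound $\langle\nu^h,U\rangle$ by (12), and absorb the gradient error into half of the quadratic term. For every feasible $U$ this gives

$$f(U)\ge f(V^h)-|\langle\phi_h,w_h\rangle|+\tfrac\mu4\|U-V^h\|^2-2\theta_1. \tag{14}$$

*Step 4: The iterates.* Let $\pi_j$ be the restriction to groups $j,\dots,K$. The sequence $V^k$ lies in $\mathbb U^{N-1}$, so $f(U_w)\le f(V^k)$. Also, $U_w$ vanishes at time $N-1$, where $\phi_k$ is supported. Since $\pi_kV^k=0$, inequality (14) with $h=k$ gives $\|\pi_kU_w\|\le\sqrt{8\theta_1/\mu}$.

Only neighboring groups are coupled, so $\|\pi_j\nabla f(U)\|\le L\|\pi_{j-1}U\|$ for $j\ge1$. The set $\mathbb U$ is a product over the groups and contains $0$, so $\|\pi_j\Pi(U)\|\le\|\pi_jU\|$. Induction on $l$ yields

$$\|\pi_{k+l}U_s\|\le\Gamma^l\sqrt{8\theta_1/\mu}\qquad\text{for }s\le l\le i.$$

*Step 5: Conclusion.* Apply (14) with $h=K$ to $U_i$, and use (13):

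$$J_N(U_i;x)-J_N^*(x)\ge f(U_i)-f(V^+)\ge\tfrac12q^{2K}-4\theta_1-\Gamma^i\sqrt{8\theta_1/\mu}.$$

Since $|2\Delta-1|\le3\theta$, the claim follows when $\theta$ is a small absolute multiple of $\eta^2(K+1)^{-2}\kappa^{-4}$. ■

The two bounds now meet.

**Corollary 1:** Fix $\kappa>1$.

(a) For every non-integer $a>0$,

$$\lim_{n\to\infty}\rho\big(n,\lceil n^a\rceil,\kappa\big)=q^{2\lfloor a\rfloor}.$$

(b) Let $k\ge1$ and $q^{2k}<r<q^{2(k-1)}$. The smallest horizon from which on $\rho\le r$ holds is $O(n^k)$ and $\Omega\big((n/\ln n)^k\big)$, with constants that depend on $\kappa$ and $r$.

*Proof:* (a) Let $k=\lfloor a\rfloor$ and $N=\lceil n^a\rceil$. The upper bound is trivial for $k=0$. Otherwise use Theorem 1 with $b=\lfloor N^{1/k}\rfloor$, for which $n/b\to0$. For the lower bound use Theorem 2 with $i=0$, any fixed $\eta$, and $p=\lceil N^{1/(k+1)}\rceil$. Then $p\ln N=o(n)$, and $p^k<N$ for large $n$.

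(b) Use Theorem 1 with $b$ a large multiple of $n$. Use Theorem 2 with $k-1$ in place of $k$, with $i=0$, $N=p^k$, and $p$ a small multiple of $n/\ln n$. ■

### B. Box Constraints

The fast gradient method is most attractive when the projection is a saturation, so it matters whether the effect depends on the many inequalities (11). We show that it does not. Saturation computes the majority of three sign signals and thereby the product of two. We use this to imprint a Golay code [15] on a pulse, which a matched filter then compresses, as in radar.

**Theorem 3:** Let $\kappa>1$, let $k\ge0$ be an integer, let $p\ge2$ be a power of two, and let $p^k\le N\le p^{k+1}$. There are a problem satisfying (2), with $\mathbb U=\{u:|u_i|\le\bar u_i\}$, and a state $x$ such that

$$n\le e^{C_\kappa(k+1)}p^2,\qquad\delta_N(x)\ge e^{-C_\kappa(k+1)}\Delta(x)>0.$$

*Proof:* Let $g,g'\in\{\pm1\}^p$ be a Golay pair, that is,

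$$\Big|\sum_{l=0}^{p-1}g(l)\lambda^l\Big|^2+\Big|\sum_{l=0}^{p-1}g'(l)\lambda^l\Big|^2=2p\qquad\text{for }|\lambda|=1.$$

Such pairs arise from $g=g'=(1)$ by repeatedly passing to the concatenations $(g,g')$ and $(g,-g')$.

For $0\le j\le k$, let $\mathcal I_j$ now consist of the last $T_j=p^{k-j}$ steps of the horizon. For $j\ge1$, let $g_j(t)$ and $g_j'(t)$ be the entries of $g$ and $g'$ at the base-$p$ digit of $N-1-t$ with place value $T_j$. These are $T_j$-step signals with period $T_{j-1}$.

*Step 1: A tree of inputs.* There is one scalar input for each vertex $v$ of a rooted tree. A vertex has a label $(j,\sigma)$, where $\sigma$ is a $\pm1$-valued signal, and a pulse $\phi_v=T_j^{-1/2}1_{\mathcal I_j}\sigma$. Labels may repeat. Every vertex that is not a leaf has a filter acting on the inputs of its children. The root is the basic vertex $(k,1)$, and there are three kinds of vertices.

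- A *basic* vertex $(j,\sigma)$ has $\sigma\in\{1\}\cup\{g_l,g_l':l>j\}$. It is a leaf if $j=0$. Otherwise its children are the product vertices $(j-1,\sigma g_j)$ and $(j-1,\sigma g_j')$, and its filter is
$$F^0(w,w')=(2p)^{-1/2}\sum_{l=0}^{p-1}\big(g(l)\,w(\cdot-lT_j)+g'(l)\,w'(\cdot-lT_j)\big).$$
- A *product* vertex $(j,\sigma\sigma')$ has the basic children $(j,\sigma)$, $(j,\sigma')$, $(j,1)$ and the majority child $(j,\operatorname{sign}(\sigma+\sigma'+1))$. Its filter is the sum with weights $1,1,1,-2$.
- That *majority* vertex has its own basic children $(j,\sigma)$, $(j,\sigma')$, $(j,1)$. Its filter is their sum.

The tree has depth at most $3k$ and at most $4^{3k+1}$ vertices.

We claim that the filter of $v$ maps the pulses of its children to $\lambda_v(t)\phi_v(t)$ with $\lambda_v(t)\ge1$. For a product vertex this follows from

$$\sigma\sigma'=\sigma+\sigma'+1-2\operatorname{sign}(\sigma+\sigma'+1).$$

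For a majority vertex it follows from $|\sigma+\sigma'+1|\ge1$. For a basic vertex, let $\psi$ be the pair of its children's pulses divided by $\sqrt2$. Since $\sigma$ is $T_j$-periodic, $F^{0*}\phi_v=\psi$. The Golay identity gives $F^0F^{0*}=I$, so $F^0$ is a contraction with $F^0\psi=\phi_v$. Thus $\lambda_v=\sqrt2$.

In all three cases, the adjoint filter applied to $\phi_v$ gives each child $w$ a signal $\lambda_w'(t)\phi_w(t)$ with $|\lambda_w'(t)|\le2$. For the root we set $\lambda'=0$.

*Step 2: An ideal problem.* Let $E$ collect all filters, mapping the inputs of children to those of their parents. Different parents have disjoint sets of children, so $\|E\|\le\sqrt7<3$. Hence $H^0=\alpha I-\frac\beta6(E+E^*)$ satisfies (2).

Put $\gamma=6\alpha/\beta+2$ and $y_v=\gamma^{\operatorname{depth}(v)}$. Bound input $v$ by $\bar u_v=y_vT_j^{-1/2}$. Let the linear term be $-\frac\beta6\gamma y_v\phi_v$ at each leaf, where we set $\lambda_v=1$, and zero elsewhere. Call the resulting cost $f^0$.

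In the sequence $U^\circ=(y_v\phi_v)_v$, every input is saturated wherever it is non-zero, and

$$-\nabla_vf^0(U^\circ)=\Big(\tfrac\beta6\big(\gamma\lambda_v+\lambda_v'/\gamma\big)-\alpha\Big)y_v\phi_v.$$

The bracket is non-negative, so $U^\circ$ minimizes $f^0$ over $\mathbb U^N$.

*Step 3: Reducing the order.* Lemma 2(b), with both ratios at most $p$, applies to every leaf pulse and to the time reversal of every $\psi$. Replace the leaf pulses in the linear term by exponential sums, and the filters $F^0$ by those of Lemma 3, all with error at most $\theta$. Each replacement has order at most $C\theta^{-18}p^2$. The new cost $f$ still satisfies (2), and

$$\|\nabla f(U^\circ)-\nabla f^0(U^\circ)\|\le e^{C_\kappa(k+1)}\theta.$$

Choose $\theta$ so that the right side equals $\mu/2$. Lemma 4 then gives the stated bound on $n$.

Let $U^*$ minimize $f$ over $\mathbb U^N$. Adding the optimality conditions of $U^*$ and $U^\circ$ gives $\|U^*-U^\circ\|\le\frac12$. The root input of $U^\circ$ equals $1$ at time $N-1$, where $U_w$ vanishes. Therefore

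$$\delta_N\ge\tfrac\mu2\|U_w-U^*\|^2\ge\mu/8.$$

On the other hand, $\Delta\le\|c\|^2/(2\mu)\le e^{C_\kappa(k+1)}$. ■

**Corollary 2:** For every $\kappa>1$ and $a>0$,

$$\liminf_{n\to\infty}\rho_{\rm box}\big(n,\lceil n^a\rceil,\kappa\big)\ge e^{-C_\kappa(a+1)}.$$

*Proof:* In Theorem 3, take $k=\lfloor2a\rfloor$ and the least power of two $p\ge2$ with $p^{k+1}\ge N=\lceil n^a\rceil$. Then $p^2=o(n)$, and $p^k\le N$ for large $n$. ■

**Remark 2:** In particular, no bound of the form $C_\kappa n^{a_1}N^{-a_2}$ with fixed $a_1,a_2>0$ holds for boxes, in contrast to Proposition 1. By Theorem 1, the exponential dependence on $a$ in Corollary 2 is correct. We have not determined the sharp constant for boxes, nor the behavior of $\rho$ at integer $a$.

## VI. Illustrative Example

Suppose that warm-starting is required to leave at most a fraction $r$ of $\Delta$, for all problems with $n$ states and condition number at most $\kappa$. Without constraints, a horizon proportional to $n$ suffices. With polytopic constraints, Corollary 1(b) gives the following orders as $n\to\infty$, which are sharp up to logarithmic factors.

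| | $r=0.5$ | $r=0.1$ | $r=0.01$ |
|---|---|---|---|
| $\kappa=10$ | $n$ | $n^2$ | $n^4$ |
| $\kappa=100$ | $n^2$ | $n^6$ | $n^{12}$ |
| $\kappa=1000$ | $n^6$ | $n^{19}$ | $n^{37}$ |

These figures translate into iterations. For a residual $\delta$ and accuracy $\varepsilon$, the linear-rate term in [1, Prop. 3] is $\ln(2\delta/\varepsilon)/|\ln(1-\kappa^{-1/2})|$ before rounding. Replacing $\delta=\Delta$ by $\delta=q^{2k}\Delta$ lowers it by between $2k$ and $4k$. So for large $n$, the guaranteed saving in this term at horizon $N=n^{3.5}$ is at most twelve iterations, whatever the fixed condition number.

The required horizon can even be exponential in $\sqrt\kappa$. For $\kappa\ge9$, take $p=2$, $k=\lfloor\sqrt\kappa\rfloor$, $i=0$ and $\eta=1/200$ in Theorem 2, so that $q^{2k}\ge1/64$. The number of states is then polynomial in $\kappa$, and at the horizon $N=2^{k+1}>2^{\sqrt\kappa}$ the warm start still leaves more than one percent of $\Delta$.
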